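# Worst-Case Pseudorandom Codes from One-Way Functions: How Large Must the Alphabet Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Golowich and Moitra obtained edit-robust pseudorandom codes and watermarks by letting the alphabet grow polynomially and using each symbol as an index. We ask what else such an alphabet can buy. We show that it replaces their hardness assumption by one-way functions, and that it gives robustness to any constant fraction of edits below one against an unbounded adversary who knows the key.

Our main result shows that a polynomial alphabet is only just large enough for this. Consider encoders that make $t$ random oracle calls per symbol, where $2\le t\le\mathrm{polylog}(\lambda)$. Then such codes exist over an alphabet of size $q$ if and only if
$$\log q\cdot\log t=\omega(\log\lambda).$$
The lower bound allows adaptive decoders and rests on a theorem about covering Hamming balls by small sets. The construction also gives undetectable watermarks that survive an $\alpha-\eta$ fraction of worst-case edits on text of entropy rate $\alpha$, for every constant $\eta>0$. This fraction is optimal up to $\eta$.

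## 1 Introduction

Anyone who checks a watermark needs the detection key, so it is desirable for the watermark to survive an editor who holds that key. *Pseudorandom codes (PRCs)* [CG24] turn this into a problem in coding theory. Codewords should look random without the key, yet every string near a codeword should be recognized with it.

The indexing PRCs of Golowich and Moitra [GM24] tolerate any constant fraction of edits below one. Their result has three conditions: the alphabet has polynomial size, local weak pseudorandom functions exist, and the edits are chosen without the key. The alphabet is usually counted as a cost of their approach. We treat it as a resource, show that it makes the other two conditions unnecessary, and determine how much of it is needed.

### 1.1 Setup: worst-case robustness

We study zero-bit secret-key PRCs of block length $n$ over an alphabet of size $q$, with security parameter $\lambda$. We require three properties.

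- *Undetectability:* polynomially many codewords are indistinguishable from uniform strings.
- *Soundness:* a string fixed before the key is drawn is almost always rejected.
- *Worst-case robustness:* the decoder accepts every string within $\delta n$ edits of the codeword.

The last property is called strong adaptive robustness in [CGG+25] and entire-ball robustness in [WWYZ26].

### 1.2 Main results

**Theorem 1.1** (Informal version of Theorem 3.1). *Suppose one-way functions exist. For every constant $\delta<1$, there are PRCs with worst-case robustness to $\delta n$ edits whenever $q=\lambda^{\omega(1/\log\log\lambda)}$. Robustness holds for every key and every codeword.*

The $\log\log\lambda$ is forced for all black-box encoders making a near-linear number of calls. It is one end of a tight tradeoff.

**Theorem 1.2** (Informal version of Theorem 4.3). *Fix $\delta\in(0,1)$ and let $2\le t\le\mathrm{polylog}(\lambda)$. In the random oracle model, a PRC with worst-case robustness to $\delta n$ edits and at most $tn$ oracle calls per encoding exists if and only if $\log q\cdot\log t=\omega(\log\lambda)$.*

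Over polynomial alphabets, then, a linear number of calls is insufficient and any superlinear number suffices. By contrast, if the channel sees only the codeword, every growing alphabet suffices with at most $n$ calls [WWYZ26].

**Theorem 1.3** (Informal version of Theorem 5.1). *Suppose one-way functions exist, and fix $\eta>0$. Language models over alphabets of size $\lambda^{\Theta(1)}$ admit sound, undetectable watermarks such that every long passage of entropy rate $\alpha$ survives an $\alpha-\eta$ fraction of worst-case edits.*

The scheme of [GM24] tolerates an $\Omega(\alpha^2)$ fraction of edits, and that paper observes that no scheme can tolerate more than an $\alpha$ fraction.

These results have two limitations. First, the tradeoff is tight only for polylogarithmic $t$. The lower bound holds for every $t$, but we do not know whether polynomially many calls per symbol permit alphabets smaller than those in Theorem 1.1. Second, over polynomial alphabets our codes are secure only up to $\lambda^{\Theta(\log\log\lambda)}$ codewords, so the construction is of asymptotic interest. Theorem 4.2 shows that no black-box encoder making a near-linear number of calls does better.

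**Roadmap of techniques.**

- A symbol of $\log q$ bits has room for an authentication tag for every subset of a block of $\frac12\log\log q$ symbols. Whichever subset survives the edits is therefore already tagged (Section 3).
- In any black-box construction, the encoder's queries give a cover of the Hamming ball around the codeword. We prove that typical balls have no small cover of this kind (Section 4).
- We put our code into the embedding procedure of [GM24] and sharpen its analysis (Section 5).

### 1.3 Additional related work

**PRCs from one-way functions.** Pairing a random nonce with its pseudorandom tag is a standard idea [CGZ24, GG25]. Döttling, Müller and Rajasree [DMR25] construct large-alphabet PRCs from one-way functions.

The closest work is that of Wang, Wang, Yu and Zheng [WWYZ26]. From a pseudorandom function (PRF) they obtain worst-case robustness to $o(n)$ edits. For a constant fraction of edits, they hide one tagged packet in a random subset of each block, which protects it only from adversaries who cannot locate it. Our decoder's window search, pads and chains of candidates also appear in their paper. The new ingredient is to tag all subsets at once.

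**Worst-case robustness.** Christ, Golowich, Gunn, Moitra and Wichs [CGG+25] achieve worst-case robustness to some constant fraction of edits under their permuted codes conjecture. Their codes are binary and plausibly subexponentially secure. Ours use a minimal assumption and tolerate every constant fraction below one. High-rate public-key PRCs for edits are studied in [HLMZ26].

**Lower bounds.** The separations of [GGW25, DMR25, WWYZ26] use channels that ignore the key. At a constant edit rate, such channels cannot give a lower bound for growing alphabets, because of the construction in [WWYZ26]. We borrow from these papers the steps of recording frequent queries and resampling the encoder's other queries. Our covering theorem builds on Marton's sequential coupling [Mar86] and Gross's method for proving hypercontractivity [Gro75].

## 2 Preliminaries

We write $\log$ for the base-two logarithm, $\mu$ for the uniform measure on $[q]^n$, and $a_+=\max(a,0)$. For a function $g$ on $[q]$, $\mathbb Eg$ is its uniform average. Entropies are in nats. An *edit* is an insertion, deletion or substitution. Code parameters are efficiently computable from $\lambda$, with $\lambda\le n\le\mathrm{poly}(\lambda)$ and $\log q\le\mathrm{poly}(\lambda)$.

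**Definition 2.1.** A *PRC* is a triple of polynomial-time algorithms $(\mathsf{KeyGen},\mathsf{Encode},\mathsf{Decode})$. The encoder is stateless and outputs a string in $[q]^n$, and the decoder is deterministic. We require:

- *Soundness:* every fixed string is accepted with negligible probability over the key.
- *Undetectability:* no efficient algorithm distinguishes an oracle for $\mathsf{Encode}(\mathsf{sk})$ from an oracle returning fresh uniform strings with non-negligible advantage.

The PRC is *worst-case $\delta$-robust* if, except with negligible probability over $\mathsf{sk}$ and $x\gets\mathsf{Encode}(\mathsf{sk})$, the decoder accepts every string within $\delta n$ edits of $x$.

Determinism loses nothing for our lower bound. A bounded-error randomized decoder can be amplified by majority vote, with its coins stored in the key.

In the *random oracle model*, all algorithms may query a uniformly random function $O$ with polynomially long inputs and outputs. Distinguishers are computationally unbounded but make polynomially many queries. As usual [IR89], impossibility in this model rules out fully black-box constructions from PRFs or one-way functions with the same number of calls.

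A *watermarking scheme* $(\mathsf{Setup},\mathsf{Wat},\mathsf{Detect})$ for a language model over $\Sigma$ is sound if each fixed text of polynomial length is detected with negligible probability. It is undetectable if $\mathsf{Wat}$ is indistinguishable from the model. Outputs have polynomial length, and the next-token distributions $P_i$ are efficiently computable. The *empirical entropy* of an interval $I$ of an output $\mathsf t$ is $H_e(I)=-\sum_{i\in I}\ln P_i(\mathsf t_i)$.

We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $a$ with probability at most $1/a$.

## 3 Worst-case PRCs from one-way functions

**The PRC construction.** Fix $\epsilon\in(0,1/2]$, an alphabet $\{0,1\}^d$, and an integer $1\le w\le\frac12\log d$. Set
$$N=\lfloor n/w\rfloor,\quad k=\lceil\epsilon w/2\rceil,\quad b=\lfloor\sqrt d\rfloor,\quad r=\lceil16w/\epsilon^2\rceil,\quad D=\lceil\epsilon N/4\rceil.$$
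The first $Nw$ positions form $N$ blocks of length $w$. The first $\lceil d/2\rceil$ bits of a symbol are its *nonce*.

For each $k$-set $S\subseteq[w]$, reserve a $b$-bit *slot* among the remaining bits of the symbol in position $\max S$ of each block. A symbol has at most $2^{w-1}\le\sqrt d/2$ slots, so they fit disjointly. Let $F$ be a PRF with $b$-bit outputs.

- $\mathsf{KeyGen}$ samples a key for $F$ and independent uniform pads $v_1,\dots,v_N\in\{0,1\}^b$.
- $\mathsf{Encode}$ samples a uniform string. For each block $i$ and each $k$-set $S$, it overwrites slot $S$ of that block with
$$v_i\oplus F(i,\ S,\ \text{the nonces in positions }S\text{ of block }i).$$
- $\mathsf{Decode}(y)$ rejects if $|y|>n/\epsilon$. Otherwise it considers all *candidates* $(i,S,j_1,\dots,j_k)$, where $j_1<\dots<j_k<j_1+r$ are positions of $y$. A candidate is *valid* if the bits of $y_{j_k}$ in the location of slot $S$ equal
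$$v_i\oplus F(i,\ S,\ \text{the nonces of }y_{j_1},\dots,y_{j_k}).$$
A *chain* is a sequence of $D$ candidates along which $i$ and $j_1$ both strictly increase. The decoder accepts if some chain consists of valid candidates.

There are at most $N|y|2^{w+r}\le\mathrm{poly}(n,d)$ candidates, so dynamic programming finds such a chain in polynomial time.

**Theorem 3.1.** *If $wd=\omega(\log\lambda)$, this construction is a PRC whose encoder calls $F$ at most $2^wn$ times. For all large $\lambda$, every key and every codeword $x$, the decoder accepts every $y$ of length at most $n/\epsilon$ that has a common subsequence of length at least $\epsilon n$ with $x$.*

Taking $\epsilon=\min(1-\delta,1/2)$ gives worst-case $\delta$-robustness. Theorem 1.1 follows by setting $w=\lfloor\frac12\log d\rfloor$, since one-way functions imply PRFs [HILL99, GGM86].

**Proof overview.** Each PRF input contains $\Omega(wd)$ random bits, so inputs do not repeat. Each tag is much longer than the $O(w)$ bits needed to describe one link of a chain, which gives soundness. Any block that keeps $k$ symbols close together supplies a valid candidate. Appendix A gives the details.

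## 4 From ball covers to black-box lower bounds

**Theorem 4.1** (Covering theorem). *For every $\delta\in(0,1)$ there are $c,k_0>0$ such that the following holds. Let $q\ge2$, let $k\ge k_0$ be real, put $\tau=q^{-k}$, and suppose $n\le\tau^{-c}$. Let $\mathcal A$ be a family of at most $\tau^{-1-c}$ subsets of $[q]^n$, each of measure at most $\tau$. Let $B\subseteq[q]^n$ have measure at most $1/2$.*

*Call $x$ covered if its Hamming ball of radius $\delta n$ lies in the union of $B$ and at most $e^{ck}n$ members of $\mathcal A$. Then the covered strings have measure at most $e^{-cn}$.*

For large $q$, the bound $e^{ck}n$ is optimal up to the value of $c$. Use blocks of length $w=\lceil k/(1-\delta)\rceil$, with $w$ dividing $n$, and let $\mathcal A$ consist of the sets that fix $k$ coordinates within one block. Then $2^wn$ members cover any ball.

**Theorem 4.2** (Attack). *For every $\delta\in(0,1)$ there is $C$ such that the following holds. Consider a code in the random oracle model with $n\ge C$, whose encoder makes at most $tn$ queries, where $t\ge2$. Let $T$ bound $n$, the lengths of keys, queries and answers, and the number of queries made by $\mathsf{KeyGen}$ and by $\mathsf{Decode}$. Suppose that:*

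1. *with probability at least $0.99$, the entire Hamming ball of radius $\delta n$ around the codeword is accepted;*
2. *a uniform string is accepted with probability at most $0.01$.*

*Then for some $Q\le(Tq^{\log t})^C$, a sequence of $Q$ codewords under one key has total variation distance at least $1/2$ from uniform.*

**Theorem 4.3** (Main theorem). *Fix $\delta\in(0,1)$. Let $q$ be a power of two and let $2\le t\le\mathrm{polylog}(\lambda)$. In the random oracle model, a worst-case $\delta$-robust PRC whose encoder makes at most $tn$ queries exists if and only if $\log q\cdot\log t=\omega(\log\lambda)$. Necessity holds for all $q,t\ge2$, even if only substitutions are allowed.*

*Proof.* If the condition fails, then $q^{\log t}\le\mathrm{poly}(\lambda)$ for infinitely many $\lambda$, and Theorem 4.2 contradicts undetectability.

If it holds, then $d=\log q$ satisfies $d=\omega(\log\lambda/\log\log\lambda)$, so $\log d=\Omega(\log t)$. Hence $w=\lfloor\min(\log t,\frac12\log d)\rfloor$ is $\Omega(\log t)$. Apply Theorem 3.1 with the PRF $F(u)=O(\mathsf{sk}\,\|\,u)$, truncated to $b$ bits. ∎

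**Proof overview for Theorems 4.1 and 4.2.** Associate to each oracle query the set of strings on which the decoder makes it. Resample the encoder's queries. Each string near the codeword is then either still accepted, or lies in the set associated with a resampled query. Thus codewords are covered and uniform strings are not, which leads to the attack.

To prove the covering theorem, we must find an uncovered point near $x$. Random noise of rate $p$ is not enough. A set fixing $k$ coordinates survives it with probability at least $(1-p)^k$, which can far exceed $1/n$.

We therefore build the point one coordinate at a time and track the conditional measure of each set. A set that has so far escaped the noise may veto any symbol that would sharply increase its measure. Capping these increases permits a stronger hypercontractive estimate, so the set is much less likely to escape again. We repeat this with successively smaller caps.

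Vetoes reveal information about $x$, but there are few of them. Marton's coupling then keeps the new point exactly uniform at a small cost in distance, and a uniform point avoids $B$ with probability at least $1/2$. The proofs are in Appendix B.

## 5 From worst-case PRCs to watermarking

We use the embedding of [GM24]. The key consists of a PRC key and a uniformly random hash function $\phi:\Sigma\to[q]$. Let $x_1,x_2,\dots$ be a concatenation of fresh codewords, and let $\bar P_i$ be the distribution of $\phi(\sigma)$ for $\sigma\sim P_i$.

- $\mathsf{Wat}$ sets $y_i=x_i$ with probability $\min(1,q\bar P_i(x_i))$. Otherwise it draws $y_i$ with probability proportional to $(\bar P_i-1/q)_+$. It then draws $\mathsf t_i$ from $P_i$ conditioned on $\phi(\mathsf t_i)=y_i$.
- $\mathsf{Detect}$ hashes the text token by token and accepts if the decoder accepts some substring.

**Theorem 5.1.** *Suppose one-way functions exist and $\lambda^{\omega(1/\log\log\lambda)}\le|\Sigma|\le\mathrm{poly}(\lambda)$. For every constant $\eta\in(0,1)$, there is a sound, undetectable watermarking scheme for which the following holds except with negligible probability. For every $\alpha\le1$ and every output interval $I$ of length $\ell\ge\lambda$ with $H_e(I)\ge\alpha\ell\ln|\Sigma|$, every string within $(\alpha-\eta)\ell$ edits of $\mathsf t_I$ is detected.*

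**Proof overview.** Entropy rate $\alpha$ forces about an $\alpha$ fraction of the probability mass onto individually unlikely tokens. Hashing spreads this mass evenly, so about $\alpha\ell$ tokens hash to their codeword symbols. An edit destroys at most one such match, and Theorem 3.1 needs only a small constant fraction to remain. See Appendix C.

## A Proof of Theorem 3.1

The hypotheses give $d\to\infty$ and $w=O(\log\lambda)$. In particular, $N\ge n/(2w)\to\infty$. The encoder makes $N\binom wk\le2^wn$ calls.

**Lemma A.1** (Soundness). *Every fixed $y$ is accepted with negligible probability.*

*Proof.* Assume $|y|\le n/\epsilon$. Since $N/D\le4/\epsilon$ and $|y|/D\le8w/\epsilon^2$, the number of chains is at most
$$\binom ND\binom{|y|}D2^{(w+r)D}\le2^{O_\epsilon(w)D}.$$
The candidates in a chain use distinct pads, so they are all valid with probability exactly $2^{-bD}$. Since $b/w\to\infty$, the acceptance probability is eventually at most $2^{-D}=2^{-\Omega(\lambda/\log\lambda)}$. ∎

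**Lemma A.2** (Undetectability). *The code is undetectable.*

*Proof.* Replace $F$ by a random function and consider $Q$ codewords. Their nonces are uniform. Condition on nonces for which no two codewords give the same input to $F$. Then all remaining bits are uniform and independent. A repeated input has probability at most
$$Q^22^wn\cdot2^{-kd/2}\le Q^22^wn\cdot2^{-\epsilon wd/4},$$
which is negligible for polynomial $Q$. ∎

**Lemma A.3** (Robustness). *For large $\lambda$, every $y$ as in Theorem 3.1 is accepted.*

*Proof.* Fix a common subsequence of length at least $\epsilon n$. Fewer than $w$ of its positions lie outside the blocks. Blocks with fewer than $k$ matched positions contribute at most $\epsilon w/2$ each. So the number of blocks with at least $k$ matched positions is at least
$$\frac{\epsilon n-w-\epsilon wN/2}{w}\ge\frac{\epsilon N}2-1.$$
For each such block, take its first $k$ matched positions and their images $j_1<\dots<j_k$ in $y$. The intervals $[j_1,j_k]$ are disjoint and appear in block order. At most $|y|/r\le\epsilon N/8$ of them have $j_k-j_1\ge r$. Each of the others gives a valid candidate, and $3\epsilon N/8-1\ge D$ for large $N$. ∎

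## B Proofs of the lower bounds

### B.1 Hypercontractivity for bounded functions

Write $\mathsf T_pf=(1-p)f+p\,\mathbb Ef$. In the next lemma, the gain $\gamma$ does not depend on $q$.

**Lemma B.1.** *Let $p\in(0,1/2]$, $\gamma=p/12$ and $s\ge2$. If $g:[q]\to(0,e^s]$ has $\mathbb Eg\le1$, then there is $h:[q]\to[\gamma/2,\infty)$ with*
$$\mathbb Eh^{1+\gamma}\le1\qquad\text{and}\qquad\mathsf T_p(g^{1/s})\le h^{1/s}\ \text{ pointwise}.$$

*Proof.* For $u\ge0$, put
$$f_u=\mathsf T_{1-e^{-u}}(g^{1/s}),\qquad r=se^{u/6},\qquad\theta=1/r,\qquad\nu(u)=(\mathbb Ef_u^r)^{1/r}.$$
Then $0<f_u\le e$, $\theta\le1/2$ and $\nu(0)\le1$. Let $G=(f_u/\nu)^r$, so that $\mathbb EG=1$. Using $\partial_uf_u=\mathbb Ef_u-f_u$ and $\mathbb EG^\theta\le1$, we get
$$(\ln\nu)'=\frac\theta6\,\mathbb E[G\ln G]+\mathbb EG^{1-\theta}\,\mathbb EG^\theta-1\le\mathbb E\Big[\frac\theta6\chi(G)-\psi(G)\Big],$$
where $\chi(z)=z\ln z-z+1$ and $\psi(z)=(1-\theta)z+\theta-z^{1-\theta}$.

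Both functions vanish at $1$, as do their first derivatives. On the interval where $z^\theta\le e$,
$$\psi''(z)=\theta(1-\theta)z^{-1-\theta}\ge\frac{\theta}{2ez}\ge\frac\theta6\chi''(z),$$
so $\psi\ge\frac\theta6\chi$ there. Whenever $\nu(u)\ge1$, we have $G^\theta\le e$ and hence $\nu'(u)\le0$. Thus $\nu$ never exceeds $1$.

Take $u=-\ln(1-p)\ge p$, so that $r\ge s(1+2\gamma)$. Then $h_0=(\mathsf T_p(g^{1/s}))^s$ satisfies $\mathbb Eh_0^{1+2\gamma}\le1$. With $a=(1+\gamma)/(1+2\gamma)$, define $h$ by
$$h^{1+\gamma}=a\,h_0^{1+2\gamma}+1-a.$$
The right side has mean at most $1$. The weighted AM–GM inequality gives $h\ge h_0$. Finally, $h\ge1-a\ge\gamma/2$. ∎

### B.2 Proof of Theorem 4.1

**Parameters.** Let $H_2$ be the binary entropy function. Choose $p\in(0,1/4]$ such that
$$3p+\sqrt{(p+H_2(2p))/2}\le\delta/10,$$
and set
$$\gamma=p/12,\qquad\beta=\gamma/40,\qquad s_*=\max\{10,\ln(2/\gamma)\},\qquad c=\beta/(8s_*).$$
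Let $J\ge0$ be the least integer with $4^Js_*\ge\ln(2q)$. For $0\le j\le J$, put
$$s_j=4^{J-j}s_*,\qquad M_j=e^{s_j}/2.$$
Then $M_0\ge q$, every $M_j$ is at least $1/p\ge4$, and $s_0\le2s_*\ln q$. Put $L=\ln(1/\tau)$ and $\kappa=L/s_0$, so that $\kappa\ge k/(2s_*)$. Throughout, $k_0$ is sufficiently large in terms of $\delta$ alone.

Suppose the covered strings have measure greater than $e^{-cn}$. Let $X$ be a uniformly random covered string, so that $H(X)\ge n\ln q-cn$. Let $\mathcal E(X)\subseteq\mathcal A$ be a family of at most $e^{ck}n$ sets that, together with $B$, covers its ball. We construct a string $Z$ that with positive probability lies in the ball and outside this cover.

**Step 1: defining the process.** At time $i=1,\dots,n$ we sample symbols $U_i,W_i,Z_i$ and a bit $V_i$. Let $\mathcal F_i$ be the record of $(X_{i'},U_{i'},V_{i'},W_{i'},Z_{i'})$ for $i'\le i$. It does not list the later coordinates of $X$ or the family $\mathcal E(X)$.

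For every $A\in\mathcal A$ we maintain the following quantities, omitting $A$ from the notation. Writing $\mu(A\mid z)$ for the measure of $A$ among strings with prefix $z$, put
$$m_i=\tau+\mu(A\mid Z_1\cdots Z_i),\qquad g_i(\sigma)=\frac{\tau+\mu(A\mid Z_1\cdots Z_{i-1}\sigma)}{m_{i-1}}.$$
Thus $\mathbb Eg_i=1$, $0<g_i\le q$, $m_i=m_{i-1}g_i(Z_i)$ and $m_0\le2\tau$.

Each set also has a *stage*, initially $0$. If $A$ is in stage $j$ at time $i$, define
$$\xi_i=\mathbb E(g_i-M_j)_+,\qquad\tilde g_i=(1+\xi_i)\min(g_i,M_j).$$
Since $\xi_i\le1$, we have $\tilde g_i\le e^{s_j}$ and $\mathbb E\tilde g_i=1-\xi_i^2\le1$. Let $h_i$ be the function given by Lemma B.1 for $\tilde g_i$ and $s_j$, and put
$$\Lambda_i=\tilde g_i(Z_i)/h_i(W_i).$$
If $j<J$ and the product of the $\Lambda$'s over the times spent in stage $j$ now exceeds $\exp(\beta L2^{-j})$, then $A$ is in stage $j+1$ from time $i+1$. The stage at time $i$ and the functions $g_i,\tilde g_i,h_i$ are all determined by $\mathcal F_{i-1}$.

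At time $i$ we sample as follows, using fresh randomness.

1. Let $P_i$ be the law of $X_i$ given $\mathcal F_{i-1}$. Generate $U_i$ from $X_i$ by a maximal coupling of $P_i$ with the uniform distribution.
2. A set in stage $j$ *objects* if $g_i(U_i)>M_j$. Set $V_i=1$ if some member of $\mathcal E(X)$ objects, or if an independent coin of bias $p$ lands heads. Otherwise set $V_i=0$.
3. If $V_i=0$, set $W_i=U_i$. Otherwise draw $W_i$ afresh from the law of $U_i$ given $\mathcal F_{i-1}$ and $V_i=1$.
4. With probability $1-p$, set $Z_i=W_i$. Otherwise draw $Z_i$ uniformly.

Given $\mathcal F_{i-1}$, the symbol $U_i$ is uniform and $(W_i,V_i)$ has the same law as $(U_i,V_i)$. So $W_i$ and $Z_i$ are also uniform given $\mathcal F_{i-1}$. In particular, $Z$ is uniform on $[q]^n$.

By Lemma B.1, the mean of $\Lambda_i^{1/s_j}$ over the randomness of item 4 is at most $1$, whatever $X$ and the earlier choices are. Ville's inequality therefore gives, for every $A$, $j$ and $u>0$,
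$$\Pr\big[\text{the product of the }\Lambda\text{'s in stage }j\text{ ever exceeds }e^u\ \big|\ X\big]\le e^{-u/s_j}.\tag{1}$$
In particular, given $X$, a set reaches stage $j\ge1$ with probability at most $\exp(-\beta\kappa2^{j-1})$.

**Step 2: there are few objections.** Fix $A\in\mathcal A$ and condition on $\mathcal F_{i-1}$. Abbreviate $g=g_i$, and write $s,M$ for the parameters of the current stage. Pointwise,
$$\sqrt{g(Z_i)}\,\mathbf 1_{g(U_i)>M}\le\big(\sqrt{g(Z_i)}-\sqrt M\big)_++\sqrt M\,\mathbf 1_{g(U_i)>M}.$$
Since $U_i$ and $Z_i$ are each uniform, the right side has mean $\mathbb E[\sqrt g\,\mathbf 1_{g>M}]$. Also, because $M\ge4$ and $s\ge10$,
$$1-\mathbb E\sqrt g=\tfrac12\mathbb E(\sqrt g-1)^2\ge\tfrac{\sqrt M}8\,\mathbb E[\sqrt g\,\mathbf 1_{g>M}]\ge e^{s/4}\,\mathbb E[\sqrt g\,\mathbf 1_{g>M}].$$
Hence $\sqrt{g(Z_i)}\exp(\frac s4\mathbf 1_{g(U_i)>M})$ has conditional mean at most $1$.

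Let $Y_A$ be the sum of the current values of $s$ over all times at which $A$ objects. Multiplying over $i$ gives $\mathbb E[\sqrt{m_n/m_0}\,e^{Y_A/4}]\le1$. Since $m_n/m_0\ge1/2$, Markov's inequality and a union bound give
$$\Pr[\exists A\in\mathcal A:\ Y_A>12L]\le\sqrt2\,\tau^3\cdot\tau^{-1-c}\le\tau.$$

Outside this event, each set objects at most $12L/s_j=12\kappa4^j$ times in stage $j$. No set objects in stage $0$, since $M_0\ge q$. By (1), the expected number of times at which some member of $\mathcal E(X)$ objects is at most
$$n\tau+e^{ck}n\sum_{j\ge1}12\kappa4^je^{-\beta\kappa2^{j-1}}\le n\tau+ne^{ck-\beta\kappa/2}\le n(\tau+e^{-ck})\le pn.$$
Including the coin flips, we obtain $\sum_i\Pr[V_i=1]\le2pn$.

**Step 3: $Z$ is close to $X$.** Each of $U_i,W_i,Z_i$ is conditionally independent of $X$ given the variables recorded before it. The chain rule gives
$$H(X)=I(X;\mathcal F_n)\le\sum_i\big(H(X_i\mid\mathcal F_{i-1})+H(V_i)\big).$$
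By Step 2 and concavity, $\sum_iH(V_i)\le nH_2(2p)$. Therefore
$$\sum_i\mathbb E\,\mathrm{KL}(P_i\,\|\,\mathrm{Unif})=n\ln q-\sum_iH(X_i\mid\mathcal F_{i-1})\le n\big(c+H_2(2p)\big).$$
By Pinsker's and Jensen's inequalities, item 1 changes at most $n\sqrt{(c+H_2(2p))/2}$ coordinates in expectation. Items 3 and 4 change at most $3pn$ more. Since $c\le p$, the expected Hamming distance between $X$ and $Z$ is at most $\delta n/10$. So $Z$ lies in the ball with probability at least $9/10$.

**Step 4: $Z$ avoids $\mathcal E(X)$.** For each set $A$, write
$$\frac{m_n}{m_0}=\prod_ih_i(W_i)\cdot\prod_i\Lambda_i\cdot\prod_i\frac{g_i(Z_i)}{\tilde g_i(Z_i)}.\tag{2}$$
We bound the three products in turn.

*First product.* Since $W_i$ is uniform given $\mathcal F_{i-1}$, we have $\mathbb E\prod_ih_i(W_i)^{1+\gamma}\le1$. Apply Markov's inequality and a union bound over all of $\mathcal A$. Except with probability $\tau^c$, every set satisfies
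$$\prod_ih_i(W_i)\le\tau^{-(1+2c)/(1+\gamma)}\le\tau^{-1+\gamma/4}=\tau^{-1+10\beta},$$
where we used $c\le\gamma/4$.

*Second product.* In stage $j$, each factor satisfies $\Lambda_i\le2e^{s_j}/\gamma\le e^{2s_j}$. By the rule for changing stages, the stages $j<J$ contribute at most
$$\exp\Big(\sum_{j<J}(\beta L2^{-j}+2s_j)\Big)\le\exp(2\beta L+3s_0)\le\tau^{-3\beta}.$$
Given $X$, inequality (1) shows that stage $J$ contributes more than $\tau^{-\beta}$ with probability at most $\tau^{\beta/s_*}=\tau^{8c}$.

*Third product.* Condition on $X$ and $\mathcal F_{i-1}$, fix $A\in\mathcal E(X)$, and let $M$ be its current cap. Suppose $g_i(\sigma)>M$. Then $W_i=\sigma$ is possible only if $V_i=1$. The distribution used in item 3 gives each symbol mass at most $1/(pq)$, because $\Pr[V_i=1\mid\mathcal F_{i-1}]\ge p$. It follows that $Z_i=\sigma$ with probability at most $1/(pq)$. Since $pM\ge1$,
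$$\mathbb E\Big[\frac{g_i(Z_i)}{\tilde g_i(Z_i)}\ \Big|\ X,\mathcal F_{i-1}\Big]=\frac{\mathbb E[\max(1,g_i(Z_i)/M)\mid X,\mathcal F_{i-1}]}{1+\xi_i}\le\frac{1+\xi_i/(pM)}{1+\xi_i}\le1.$$
Given $X$, the third product therefore exceeds $\tau^{-\beta}$ with probability at most $\tau^\beta\le\tau^{8c}$.

We have $|\mathcal E(X)|\le e^{ck}n\le\tau^{-3c}$. So except with probability $\tau^c+2\tau^{5c}\le1/10$, all three bounds hold for every $A\in\mathcal E(X)$. Then (2) gives
$$m_n\le2\tau\cdot\tau^{-1+10\beta}\cdot\tau^{-4\beta}\cdot\tau^{-\beta}=2\tau^{5\beta}<1.$$
Since $Z\in A$ would force $m_n=1+\tau$, the string $Z$ avoids every member of $\mathcal E(X)$.

**Step 5: conclusion.** As $Z$ is uniform, $\Pr[Z\in B]\le1/2$. With probability at least $1-\frac12-\frac1{10}-\frac1{10}>0$, the string $Z$ lies in the ball around $X$ and outside its cover. This is a contradiction. ∎

### B.3 Proof of Theorem 4.2

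Take $c,k_0$ from Theorem 4.1, and take $C$ large enough that $e^{-cn}\le0.01$. Set
$$k=\max\Big\{k_0,\ \frac{\ln t}c,\ \frac{\ln(3T)}{c\ln q}\Big\},\qquad\tau=q^{-k},\qquad R=\Big\lceil\frac2\tau\ln\frac{200T}\tau\Big\rceil.$$
Then $t\le e^{ck}$, $3T\le\tau^{-c}$ and $R\le(Tq^{\log t})^{O_\delta(1)}$.

**Step 1: recording frequent queries.** Run $\mathsf{KeyGen}$, and then run the decoder on $R$ independent uniform strings. Let $K$ consist of the key together with all queries and answers so far. It has $O(RT^2)$ bits. Given $K$, the unrecorded oracle values are independent and uniform.

For a pair $(K,O)$, let $B\subseteq[q]^n$ be the set of accepted strings. Let $A_a$ be the set of strings on which the decoder queries $a$, so that $\sum_a\mu(A_a)\le T$. Call the pair *good* if $\mu(B)\le1/2$ and every unrecorded $a$ has $\mu(A_a)\le\tau/2$.

The first condition fails with probability at most $0.02$, by Markov's inequality. For a fixed key and oracle, at most $2T/\tau$ queries have $\mu(A_a)>\tau/2$. So the second condition fails with probability at most $(2T/\tau)e^{-R\tau/2}\le0.01$.

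For a good pair, group the unrecorded queries in a fixed order, closing a group once its total $\sum\mu(A_a)$ exceeds $\tau/2$. Taking the union of the sets $A_a$ within each group gives a family $\mathcal A$. It has at most $2T/\tau+1\le\tau^{-1-c}$ members, each of measure at most $\tau$.

Let $G(K,O)$ be the set of covered strings for $\mathcal A$ and $B$. Put $G(K,O)=\emptyset$ if the pair is not good. Since $n\le T\le\tau^{-c}$, Theorem 4.1 gives $\mu(G(K,O))\le0.01$ in all cases.

**Step 2: codewords are covered.** Draw $x\gets\mathsf{Encode}^O(\mathsf{sk})$, and let $E$ be the set of its unrecorded queries. Form $O'$ by resampling $O$ on $E$.

Given $K$ and the encoder's entire view, the unrecorded values of $O'$ are independent and uniform. Hence $(K,O')$ has the same law as $(K,O)$, and $O'$ is independent of $x$ given $K$.

Suppose that the ball around $x$ is accepted under $O$, and let $y$ lie in it. If the decoder's run on $y$ under $O'$ makes no query in $E$, it coincides with the run under $O$ and accepts. So the ball lies in $B\cup\bigcup_{a\in E}A_a$, with these sets defined using $O'$. Since $|E|\le tn\le e^{ck}n$,
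$$\Pr[x\in G(K,O')]\ge0.99-0.03=0.96.$$

**Step 3: the test.** Define $\varphi_K(y)=\Pr[y\in G(K,O')\mid K]$. The conditional independence in Step 2 gives $\mathbb E\varphi_K(x)\ge0.96$. For every $K$, the mean of $\varphi_K$ under $\mu$ is at most $0.01$.

Given $Q$ strings, the test accepts if there is some possible value of $K$ for which their average under $\varphi_K$ is at least $1/2$. On codewords, the true $K$ is such a value with probability at least $0.92$, by Markov's inequality. On uniform strings, Hoeffding's inequality and a union bound show that the test accepts with probability at most $2^{O(RT^2)}e^{-Q/3}$. This is at most $0.01$ for a suitable $Q=O(RT^2)$. ∎

## C Proof of Theorem 5.1

Put $\zeta=\eta/10$. Use Theorem 3.1 with
$$n=\lambda,\qquad\epsilon=\zeta,\qquad d=\lfloor\tfrac\zeta4\log|\Sigma|\rfloor,\qquad w=\lfloor\tfrac12\log d\rfloor,\qquad q=2^d.$$
The hypothesis on $\Sigma$ gives $wd=\omega(\log\lambda)$.

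**Soundness and undetectability.** Soundness follows from Lemma A.1 and a union bound over substrings. If $x_i$ is uniform, then $y_i\sim\bar P_i$ and hence $\mathsf t_i\sim P_i$. So for uniform $x$ the text has exactly the model's distribution and is independent of $\phi$. Undetectability now follows from that of the PRC.

**Robustness.** Call position $i$ a *match* if $\phi(\mathsf t_i)=x_i$.

**Lemma C.1.** *Except with negligible probability, every interval $I$ of length $\ell\ge\lambda$ contains at least $H_e(I)/\ln|\Sigma|-5\zeta\ell$ matches.*

*Proof.* The event can be tested efficiently from $x$, $\phi$ and $\mathsf t$, so we may assume that $x$ is uniform.

Call a token *light* at time $i$ if its probability under $P_i$ is at most $|\Sigma|^{-\zeta}$. Let $\pi_i$ be the total mass of the light tokens. There are at most $|\Sigma|^\zeta$ other tokens, so
$$H(P_i)\le\ln2+(\zeta+\pi_i)\ln|\Sigma|.$$

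Condition on the text, which leaves $\phi$ uniform. By Hoeffding's inequality, a given hash value receives light mass less than $(\pi_i-\zeta)/q$ with probability at most
$$\exp(-2\zeta^2|\Sigma|^\zeta/q^2)\le\exp(-2\zeta^2|\Sigma|^{\zeta/2}).$$
This remains negligible after a union bound over times and hash values. Outside this event, for large $\lambda$,
$$\rho_i:=\sum_{v\in[q]}\min\big(1/q,\bar P_i(v)\big)\ge\pi_i-\zeta\ge\frac{H(P_i)}{\ln|\Sigma|}-3\zeta.$$

Now remove the conditioning on the text. Given $\phi$ and the past, position $i$ is a match with probability $\rho_i$. By Azuma's inequality, $I$ has at least $\sum_{i\in I}\rho_i-\zeta\ell$ matches except with negligible probability.

Finally, $-\ln P_i(\mathsf t_i)$ has conditional mean $H(P_i)$, and it exceeds $\ln|\Sigma|+\ln^2\lambda$ with probability at most $e^{-\ln^2\lambda}$. Truncating at that value and applying Azuma's inequality gives
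$$H_e(I)\le\sum_{i\in I}H(P_i)+\zeta\ell\ln|\Sigma|$$
except with negligible probability. Combining the three estimates and taking a union bound over $I$ proves the lemma. ∎

Assume the event of Lemma C.1. Let $I$ be as in the theorem, and let $\mathsf t'$ be any string within $(\alpha-10\zeta)\ell$ edits of $\mathsf t_I$. At least $5\zeta\ell$ matches survive, and $|\mathsf t'|\le2\ell$.

The interval $I$ meets at most $\ell/n+2\le3\ell/n$ codewords. Split $\mathsf t'$ into consecutive pieces, one for each of these codewords, so that each piece contains the surviving tokens generated from its codeword.

Pieces with fewer than $\zeta n$ surviving matches contain fewer than $3\zeta\ell$ matches in total. At most $2\zeta\ell/n$ pieces are longer than $n/\zeta$, and they contain at most $2\zeta\ell$ matches. Some piece therefore has length at most $n/\zeta$ and at least $\zeta n$ surviving matches. By Theorem 3.1, the decoder accepts its hash, so $\mathsf t'$ is detected. ∎
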